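# The limit of ADMM with a geometrically increasing penalty, and its effect on feature selection in high-dimensional datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

The alternating direction method of multipliers (ADMM) is often run with a penalty that is multiplied by a fixed factor $\alpha>1$ at every iteration. The iterative SVM algorithm for the doubly regularized SVM (DrSVM) is one example. Existing theory shows that such iterations converge, but not how good the limit is. We answer this question when the second block is Lipschitz, with subgradients in a set of diameter $M$. For convex problems, $\alpha\le1.2$ and any small enough initial penalty, the limit is at least as good as the worst point having a subgradient of norm at most $9(\alpha-1)M$. The order $(\alpha-1)M$ is optimal. On sharp problems, including weakly convex ones, the limit is exactly optimal below an explicit threshold on $\alpha$, and the dependence on the condition number is the square root of that for a fixed penalty. For $\ell_1$ penalties the admissible growth shrinks with the dimension. In particular, for every fixed $\alpha$, the approximation ratio of the iterative SVM algorithm diverges on its original simulation model.

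**Keywords:** ADMM; increasing penalty; DrSVM; feature selection; sharp minima

## 1. Introduction

Consider training data $(x_i,y_i)\in\mathbb R^p\times\{-1,1\}$, $i=1,\dots,n$, with $p\gg n$. The DrSVM of Wang et al. [2] classifies and selects features by minimizing $F=f+g$, where

$$f(w)=\min_b\sum_{i=1}^n[1-y_i(x_i^Tw+b)]_++\frac{\lambda_2}{2}\|w\|^2,\qquad g(w)=\lambda_1\|w\|_1. \tag{1}$$

Throughout, $\|\cdot\|$ is the Euclidean norm.

Liu et al. [1] apply ADMM to (1), so that each iteration solves a classical SVM of size $n$. Their variant ISVM3 uses the penalties $\rho_k=\rho_0\alpha^k$, with $\alpha=1.2$ in the experiments. Their Theorem 3 states that its limit is optimal provided that $\rho_k(u_{k+1}-u_k)\to0$. This quantity is the dual residual of ADMM, so the hypothesis is itself an optimality condition and cannot be checked in advance. They also report, without explanation, that a larger $\alpha$ gives a less sparse classifier.

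The same schedule is common in low-rank recovery [3] and image restoration [4], but it lies outside the usual convergence theory. Lorenz and Tran-Dinh [5] treat penalties that settle to a finite limit. Lin et al. [3] prove convergence for robust PCA when $\sum_k1/\rho_k=\infty$, and show that it can fail when the sum is finite. Chan et al. [4] allow geometric growth and prove that the iterates converge, with no claim of optimality.

Quantitative guarantees with growing penalties are known for modified methods. Li and Lin [6] and Tran-Dinh and Zhu [7] add extrapolation. Xu et al. [8] raise the penalty in stages and restart from averaged iterates, and Applegate et al. [9] use restarts on sharp problems. For the subgradient method, geometric steps were analyzed by Goffin [10] and, in the weakly convex case, by Davis et al. [11]. Their iteration counts are quadratic in the condition number.

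In this paper we determine the worst-case error of the unmodified geometric method up to constant factors, with no hypothesis on the iterates. We bound the objective value of the limit for every convex problem with a Lipschitz second block (Theorem 1). We find a growth factor below which the limit is exact on sharp problems (Theorem 2), and we show that both results have the right order (Theorem 3). We then prove that with an $\ell_1$ penalty the iterates stay in an explicit ball around the classical SVM solution (Theorem 4). This limits feature selection when $p$ is large.

The main proof compares the iterates with a moving point. This device is due to Zamani and Glineur [12], and Liu and Hu [13] use it for Douglas–Rachford splitting with a fixed step. Our potential is a primal-dual relative of the Moreau envelope used in [14].

Section 2 states the general results, and Section 3 applies them in high dimensions. Section 4 concludes. The proofs are in Appendix A.

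## 2. Algorithm and convergence analysis

### 2.1. ADMM with a geometric penalty

We minimize a general sum $F=f+g$ as follows. For problem (1), this is ISVM3.

**Algorithm 1.** Given $u_0,\mu_0$, $\rho_0>0$ and $\alpha>1$, repeat for $k=0,1,\dots$

$$\begin{aligned}
w_{k+1}&=\operatorname*{argmin}_w\ f(w)+\langle\mu_k,w\rangle+\tfrac{\rho_k}{2}\|w-u_k\|^2,\\
u_{k+1}&=\operatorname*{argmin}_u\ g(u)-\langle\mu_k,u\rangle+\tfrac{\rho_k}{2}\|w_{k+1}-u\|^2,\\
\mu_{k+1}&=\mu_k+\rho_k(w_{k+1}-u_{k+1}),\qquad \rho_{k+1}=\alpha\rho_k .
\end{aligned}$$

The following conditions are assumed throughout.

**(A)** The function $f:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is closed and proper, and $g$ is finite. Both become convex when $\frac\eta2\|\cdot\|^2$ is added, where $\eta\ge0$. The set $X^*$ of minimizers of $F$ is nonempty.

**(B)** All subgradients of $g$ lie in a compact convex set $Q$ of diameter at most $M$, where $M>0$.

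**(C)** $\mu_0\in\partial g(u_0)$.

For $\eta>0$ we use $\partial f(x)=\partial(f+\frac\eta2\|\cdot\|^2)(x)-\eta x$, and likewise for $g$. The function $f$ need not be Lipschitz, so it may contain constraints. Condition (C) holds for $u_0=\mu_0=0$ when $g$ is a norm, and it always holds after one iteration. We write

$$F^*=\min F,\quad \delta=\alpha-1,\quad \beta=\frac{\alpha}{\alpha-1},\quad D=\operatorname{dist}(u_0,X^*),\quad N=\max\{M,\rho_0D\}.$$

Thus $N=M$ for every sufficiently small $\rho_0$.

### 2.2. Computational cost analysis

Let $r_k=w_k-u_k$ and $h_k^2=\|r_k\|^2+\|u_k-u_{k-1}\|^2$ for $k\ge1$.

**Proposition 1.** *Let $\eta=0$ and $\alpha>1$. Then $h_k$ is nonincreasing, $h_1\le\|w_1-u_0\|$, and*

$$\|r_{k+1}\|\le\frac{M}{\rho_k},\qquad h_{k+1}\le\frac{N\sqrt{2+k(\alpha^2-1)}}{\rho_k}.$$

*In particular, $u_k$ and $w_k$ converge to a common limit $u_\infty$.*

For a fixed penalty, the monotonicity of this residual is due to He and Yuan [15].

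The stopping rule $\|w_k-u_k\|\le\tau$ of [1] is therefore met after about $\ln(M/(\rho_0\tau))/\ln\alpha$ iterations at most, whether or not the iterate is good. A small iteration count thus says nothing about accuracy, and we turn to the quality of $u_\infty$.

### 2.3. Convergence analysis

For convex $F$ and $s>0$, define

$$F_s=\sup\{F(x):\ \partial F(x)\text{ contains a vector of norm at most }s\}.$$

This is the worst objective value that results from exactly minimizing $F-\langle v,\cdot\rangle$ with $\|v\|\le s$.

**Theorem 1.** *Let $\eta=0$, $1<\alpha\le1.2$ and $s=9\delta N$. Then*

$$F(u_\infty)\le F_s,\qquad\text{and}\qquad F(w_{k+1})\le F_s+\frac{7(1+k\delta)N^2}{\delta^2\rho_0\,\alpha^k}\quad\text{for all }k\ge0.$$

Every $v\in\partial F(x)$ satisfies $F(x)-F^*\le\|v\|\operatorname{dist}(x,X^*)$, so any growth property of $F$ gives a bound on $F_s$. For every $\rho_0\le M/D$ we obtain the following, with $s=9\delta M$.

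| Property of $F$ | Bound on $F(u_\infty)-F^*$ |
|---|---|
| Domain of diameter $\ell$ | $s\ell$ |
| $F-F^*\ge\kappa\operatorname{dist}(\cdot,X^*)^q$, $q>1$ | $(s^q/\kappa)^{1/(q-1)}$ |
| $\lambda$-strongly convex | $s^2/(2\lambda)$ |
| $F-F^*\ge\sigma\operatorname{dist}(\cdot,X^*)$, $\sigma>s$ | $0$ |

Choosing $\rho_0$ too small does not affect these bounds. It enters the iteration count only through a logarithm.

The property in the last row is called *sharpness*. By Hoffman's bound, it holds with some $\sigma>0$ for every polyhedral convex problem, such as the $\ell_1$-SVM. In the sharp case convexity can be relaxed.

**Theorem 2.** *Suppose that $F-F^*\ge\sigma\operatorname{dist}(\cdot,X^*)$ on $\mathbb R^p$. Let $1<\alpha\le1.2$, $9\delta N\le\sigma$ and $\rho_0\ge100\eta/\delta$. Then $u_k$ converges to a global minimizer of $F$, and*

$$\operatorname{dist}(u_k,X^*)\le 3N/\rho_k\qquad\text{for all }k.$$

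*This inequality also holds for capped or adaptively chosen penalties with $\rho_k\le\rho_{k+1}\le\alpha\rho_k$.*

For example, let $\sigma\le M$, $\delta=\sigma/(9M)$ and $\rho_0=M/D$. Then $\operatorname{dist}(u_k,X^*)\le3D\alpha^{-k}$, so distance $\varepsilon$ takes $O((M/\sigma)\ln(3D/\varepsilon))$ iterations. When $\eta>0$, this requires a start with $D\le\sigma/(900\eta)$.

For convex problems this order was known with averaging and restarts [8]. Theorem 2 obtains it from the penalty growth alone. A fixed penalty can be quadratically slower. To see this, let $f$ be the indicator of a line through $0\in\mathbb R^2$ at angle $\vartheta$ to the first axis, and let $g(u)=\frac M2|u^{(2)}|$. Then $\sigma=\frac M2\sin\vartheta$. Near $(u,\mu)=(0,0)$, fixed-penalty ADMM is Douglas–Rachford splitting for two lines. Its rate is $\cos\vartheta=1-\Theta(\sigma^2/M^2)$ for every penalty [16].

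The next theorem shows that the scale $\delta M$ cannot be improved, even by tuning $\rho_0$.

**Theorem 3.** *Let $1<\alpha\le1.2$, and let $\phi:[0,\ell]\to\mathbb R$ be convex, nondecreasing and $(\delta M/4)$-Lipschitz. There are a unit vector $e\in\mathbb R^2$, convex $f,g$, and a starting point satisfying (A)–(C) with the following properties.*

1. *$F(te)=\phi(t)$ for $0\le t\le\ell$, and $F=+\infty$ elsewhere.*
2. *For every $\rho_0>0$, the limit is $u_\infty=t_\infty e$ with $t_\infty\ge\ell/2$.*

Take $\phi(t)=\sigma t$. Exactness, which is guaranteed for $\delta\le\sigma/(9M)$, then fails for $\delta\ge4\sigma/M$. Next take $\phi(t)=\kappa t^q$ and $\ell=(\delta M/(4q\kappa))^{1/(q-1)}$. The error is then at least a constant, depending only on $q$, times $((\delta M)^q/\kappa)^{1/(q-1)}$. Together with $\phi(t)=\delta Mt/4$, these examples show that every row of the table has the right order.

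## 3. Evaluation in high dimensions

In this section $f$ is convex, $g=\lambda_1\|\cdot\|_1$ and $u_0=\mu_0=0$, so $M=2\lambda_1\sqrt p$. The evaluation is analytical.

### 3.1. Arbitrary datasets

Let $w^*$ solve DrSVM. Suppose that $\rho_0\|w^*\|\le2\lambda_1\sqrt p$ and $\varepsilon:=18\delta\sqrt p<1$. Theorem 1 applies with $s=\varepsilon\lambda_1$ and gives

$$F(u_\infty)-F^*\le\min\Big\{\frac{\varepsilon^2\lambda_1^2}{2\lambda_2},\ \frac{2\varepsilon}{1-\varepsilon}F^*\Big\}. \tag{2}$$

The second bound holds because a point $x$ with a subgradient of norm at most $s$ satisfies

$$F(x)-F^*\le\varepsilon\lambda_1(\|x\|_1+\|w^*\|_1)\le\varepsilon(F(x)+F^*).$$

So ISVM3 is accurate on every dataset when $\delta\ll p^{-1/2}$. Faster growth meets the following obstruction.

**Theorem 4.** *Let $\hat w$ be a minimizer of $f$. For all $\alpha>1$, $\rho_0>0$, $\lambda_1>0$ and $k\ge0$,*

$$\|u_k-\hat w\|\le\frac{\alpha}{\alpha-1}\sqrt{6+\ln p}\ \|\hat w\|.$$

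For DrSVM, $\hat w$ is the classical SVM solution. The schedule therefore acts as a hidden $\ell_2$ constraint, which can exclude all good sparse classifiers.

For instance, let $m=\frac1{4\beta}\sqrt{p/(6+\ln p)}$ and suppose that $m\ge1$. Take $\lambda_1=\lambda_2=1$ and the two samples $\pm(m,1,\dots,1)$ with labels $\pm1$. Using only the first feature gives $F^*\le3/(2m)$. On the other hand $\|\hat w\|\le p^{-1/2}$, so Theorem 4 gives $\|u_\infty\|\le1/(2m)$. Hence

$$F(u_\infty)\ge2\big[\tfrac12-\|u_\infty\|_1\big]_++\|u_\infty\|_1\ge\tfrac12\ge\tfrac m3F^*.$$

The scale $p^{-1/2}$ in (2) is thus optimal up to a factor of order $\sqrt{\ln p}$.

### 3.2. Simulation data

In the simulation model of [1], ten Gaussian features carry the signal and the other $p-10$ are independent standard normal variables. We take two classes of equal size.

**Corollary 1.** *Fix $n$, $\lambda_1,\lambda_2>0$ and $\alpha>1$, and let $\rho_0$ depend arbitrarily on the data. As $p\to\infty$, the following hold.*

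1. *$F(u_\infty)/F^*\to\infty$ in probability.*
2. *With probability tending to one, either $u_\infty$ has hinge loss greater than $n/2$ for every intercept, or it has at least $p/(36\beta^2\ln^2p)$ nonzero coefficients.*

In particular, the hypothesis of [1, Theorem 3] fails on this model with probability tending to one. The lower bound on the number of selected features increases with $\alpha$, in agreement with the loss of sparsity reported in [1]. The corollary is asymptotic and makes no claim about test accuracy.

### 3.3. Sparse recovery

Let $X$ be an $n\times p$ standard Gaussian matrix with $n<p$, and fix $w^*\ne0$. Let $f$ be the indicator of $\{w:Xw=Xw^*\}$, and let $\lambda_1=1$. For this problem the critical value of $\alpha-1$ is $\sqrt{n/p}$, up to logarithmic factors.

**Corollary 2.** *There are absolute constants $c,C>0$ with the following property. If $w^*$ has at most $cn/\ln(ep/n)$ nonzero entries, then with probability tending to one as $n\to\infty$:*

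1. *If $\delta\le c\sqrt{n/(p\ln(ep/n))}$ and $\rho_0\|w^*\|\le2\sqrt p$, then $\|u_k-w^*\|\le6\sqrt p/\rho_k$ for all $k$.*
2. *If $C\sqrt{n\ln p/p}\le\delta\le0.2$, then $\|u_\infty-w^*\|\ge\|w^*\|/2$ for every $\rho_0$.*

When $p/n$ is bounded, part 1 gives exact recovery with a growth factor, and hence a global linear rate, that does not depend on the dimension.

## 4. Conclusion

In the worst case, geometric penalty growth costs ADMM as much accuracy as a linear perturbation of size $\Theta((\alpha-1)M)$. Sharp minima withstand such perturbations, and on them the schedule is exact and accelerates the method. For $\ell_1$ penalties $M$ grows like $\sqrt p$, so $\alpha$ has to be chosen with the dimension in mind.

The constants in Theorems 1 and 3 differ by a factor of 36. The upper bounds are proved only for $\alpha\le1.2$ and for two blocks, the second of which is Lipschitz.

## Appendix A

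### A.1. One iteration, and proof of Proposition 1

Write one iteration as $(u,\mu,\rho)\mapsto(w^+,u^+,\mu^+,\rho^+)$, and put $r=w^+-u^+=(\mu^+-\mu)/\rho$. The optimality conditions of the two subproblems are

$$\rho(u-u^+)-\mu^+\in\partial f(w^+),\qquad \mu^+\in\partial g(u^+). \tag{3}$$

By (3) and (C), $\mu\in\partial g(u)$ at every iteration. Hence $\|r\|\le M/\rho$ and $\rho\langle r,u^+-u\rangle\ge-\eta\|u^+-u\|^2$. It follows that

$$\|w^+-u\|^2\ge\|r\|^2+(1-2\eta/\rho)\|u^+-u\|^2. \tag{4}$$

Expanding the squares gives, for all $z$ and $m$,

$$\begin{aligned}
\rho\langle u-u^+,w^+-z\rangle+\langle m-\mu^+,r\rangle
={}&\tfrac\rho2\big(\|u-z\|^2-\|u^+-z\|^2-\|w^+-u\|^2\big)\\
&+\tfrac1{2\rho}\big(\|m-\mu\|^2-\|m-\mu^+\|^2\big).
\end{aligned}\tag{5}$$

Add the two subgradient inequalities given by (3), both tested at $z$, and use (5). This yields

$$\begin{aligned}
&f(w^+)+g(u^+)+\langle m,r\rangle+\tfrac1{2\rho}\|m-\mu^+\|^2\\
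&\quad\le F(z)+\tfrac1{2\rho}\|m-\mu\|^2+\tfrac\rho2\big(\|u-z\|^2-\|u^+-z\|^2-\|w^+-u\|^2\big)\\
&\qquad+\tfrac\eta2\big(\|z-w^+\|^2+\|z-u^+\|^2\big).
\end{aligned}\tag{6}$$

By (B) and the mean value inequality,

$$g(z)\le g(\bar z)+\max_{m\in Q}\langle m,z-\bar z\rangle\qquad\text{for all }z,\bar z. \tag{7}$$

Now let $\eta=0$. In (6), choose $m\in Q$ to maximize $\langle m,r\rangle$. By (7),

$$F(w^+)+\tfrac\rho2\|w^+-u\|^2\le F(z)+\tfrac{M^2}{2\rho}+\tfrac\rho2\|u-z\|^2. \tag{8}$$

Apply (4) and (8) at $k=0$, with $z$ the nearest minimizer. This gives $h_1\le\|w_1-u_0\|$ and $\rho_0^2h_1^2\le2N^2$.

For $k\ge1$, put $d=w_{k+1}-u_k$ and $v=(u_k-u_{k-1})/\alpha$. By (3), the subgradients of $f$ at $w_{k+1}$ and $w_k$ differ by $-\rho_k(d-v)$. Also $w_{k+1}-w_k=d-r_k$. Monotonicity of $\partial f$ gives $\langle d-v,d-r_k\rangle\le0$, so

$$\|v\|^2+\|r_k\|^2-\|d\|^2=\|d-v-r_k\|^2-2\langle d-v,d-r_k\rangle\ge0.$$

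Together with (4), this shows that

$$h_{k+1}^2\le\alpha^{-2}\|u_k-u_{k-1}\|^2+\|r_k\|^2.$$

Therefore $h_{k+1}\le h_k$ and $\rho_k^2h_{k+1}^2\le\rho_{k-1}^2h_k^2+(\alpha^2-1)M^2$. The stated bound follows by induction. It implies $\sum_kh_k<\infty$, so $u_k$ and $w_k$ have a common limit. ∎

### A.2. The main lemma

**Lemma 1.** *Let $0<\delta\le0.2$, $\rho_0\ge100\eta/\delta$ and $\rho_k\le\rho_{k+1}\le(1+\delta)\rho_k$. Put $R=3N$. Let $S\supseteq X^*$ be closed, let $F\le c$ on $S$, and suppose that*

$$3\delta R\operatorname{dist}(z,S)\le[F(z)-c]_+\qquad\text{for all }z. \tag{9}$$

*Then for every $k$ there is a point $z_k$ with*

$$F(z_k)+\delta\rho_k\|u_k-z_k\|^2\le c+\delta R^2/\rho_k. \tag{10}$$

*Proof.* For a state $(u,\mu,\rho)$, define

$$A(z,\bar z)=f(z)+g(\bar z)+\max_{m\in Q}\Big\{\langle m,z-\bar z\rangle+\frac\delta\rho\|m-\mu\|^2\Big\}.$$

Let $A^+$ be the same function for the next state. By (7) and (B),

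$$F(z)\le A(z,\bar z),\qquad A(z,z)\le F(z)+\delta M^2/\rho. \tag{11}$$

We show by induction that every state admits a pair $(z,\bar z)$ with

$$A(z,\bar z)+\delta\rho\|u-z\|^2\le c+\delta R^2/\rho,\qquad \|z-\bar z\|\le2M/\rho. \tag{12}$$

By (11), this implies (10). At $k=0$, take $z=\bar z$ to be a nearest minimizer and use $M^2+\rho_0^2D^2\le R^2$. Now assume (12) for the current state.

*Step 1: move the pair toward the new iterates.* Put $\theta=2\delta$ and

$$z'=(1-\theta)z+\theta w^+,\qquad \bar z'=(1-\theta)\bar z+\theta u^+,\qquad T=\|u^+-z\|^2+\|r\|^2.$$

Since $z'-\bar z'=(1-\theta)(z-\bar z)+\theta r$, we have

$$\rho^+\|z'-\bar z'\|\le(1+\delta)(2-2\delta)M\le2M. \tag{13}$$

Fix $m\in Q$. By (A) and $\rho^+\ge\rho$,

$$\begin{aligned}
&f(z')+g(\bar z')+\langle m,z'-\bar z'\rangle+\tfrac{\delta}{\rho^+}\|m-\mu^+\|^2\\
&\quad\le(1-\theta)\big[f(z)+g(\bar z)+\langle m,z-\bar z\rangle\big]\\
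&\qquad+\theta\big[f(w^+)+g(u^+)+\langle m,r\rangle+\tfrac1{2\rho}\|m-\mu^+\|^2\big]\\
&\qquad+\eta\delta\big(\|z-w^+\|^2+\|\bar z-u^+\|^2\big).
\end{aligned}$$

The first bracket is at most $A(z,\bar z)-\frac\delta\rho\|m-\mu\|^2$. Bound the second bracket by (6), using $F(z)\le A(z,\bar z)$ and $\|w^+-u\|\ge\|r\|$, which follows from (4). The terms in $\|m-\mu\|^2$ then add up to at most $2\delta^2M^2/\rho$. For the terms containing $\eta$, use

$$\|z-u^+\|^2\le T,\qquad\|z-w^+\|^2\le2T,\qquad\|\bar z-u^+\|^2\le2T+8M^2/\rho^2.$$

Maximizing over $m$, we obtain

$$A^+(z',\bar z')+\delta\rho T\le A(z,\bar z)+\delta\rho\|u-z\|^2+\frac{2\delta^2M^2}{\rho}+\eta\delta\Big(7T+\frac{8M^2}{\rho^2}\Big).$$

By (12) and $\eta\le\delta\rho/100$, this becomes

$$A^+(z',\bar z')+(1-0.07\delta)\,\delta\rho T\le c+\frac\delta\rho\big(R^2+2.08\,\delta M^2\big). \tag{14}$$

*Step 2: rescale.* Since $u^+-z'=(1-\theta)(u^+-z)-\theta r$, the Cauchy–Schwarz inequality gives

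$$\|u^+-z'\|^2\le(1-4\delta+8\delta^2)\,T.$$

For $\delta\le0.2$,

$$(1+\delta)(1+3\delta)(1-4\delta+8\delta^2)=1-\delta^2(5-20\delta-24\delta^2)\le1.$$

Define

$$a=\frac{\rho^+\big(A^+(z',\bar z')-c\big)}{\delta R^2},\qquad Y=\frac{\rho^+\|u^+-z'\|}{R}.$$

The two preceding inequalities give $\rho\rho^+T/R^2\ge(1+3\delta)Y^2$. Multiply (14) by $\rho^+/(\delta R^2)$ and use $M\le R/3$. Since

$$(1+3\delta)(1-0.07\delta)\ge1+2.88\delta,\qquad(1+\delta)(1+2.08\delta/9)\le1+1.28\delta,$$

we get

$$a+(1+2.88\delta)Y^2\le1+1.28\delta. \tag{15}$$

*Step 3: keep the pair or reset it.* Suppose first that $Y\ge2/3$. Then $2.88Y^2\ge1.28$, so (15) gives $a+Y^2\le1$. With (13), this says that $(z',\bar z')$ satisfies (12) for the next state.

Suppose instead that $Y<2/3$. Then (15) gives $[a]_+\le1.26-Y^2$. Let $x$ be a point of $S$ nearest to $z'$. By (9) and (11), $\rho^+\|z'-x\|/R\le[a]_+/3$. Hence

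$$\frac{\rho^+\|u^+-x\|}{R}\le Y+\frac{1.26-Y^2}{3}\le0.94,$$

because the middle expression increases on $[0,2/3]$. By (11),

$$A^+(x,x)+\delta\rho^+\|u^+-x\|^2\le c+\frac{\delta R^2}{\rho^+}\Big(\frac19+0.94^2\Big)\le c+\frac{\delta R^2}{\rho^+}.$$

So $(x,x)$ satisfies (12) for the next state. ∎

### A.3. Proof of Theorem 1

We may assume that $c:=F_s$ is finite. Let $S=\{F\le c\}$, and note that $s=3\delta R$.

To verify (9), fix $z$ and let $x$ minimize the closed coercive function $\max\{F,c\}+s\|\cdot-z\|$. If $F(x)>c$, then $F>c$ near $x$ by lower semicontinuity. In that case $x$ is a local minimizer of the convex function $F+s\|\cdot-z\|$, so $F$ has a subgradient of norm at most $s$ at $x$. This contradicts the definition of $c$. Therefore $x\in S$ and $c+s\|x-z\|\le\max\{F(z),c\}$, which proves (9).

By (10) and $F\ge F^*$, we have $\|u_k-z_k\|\to0$ and $\limsup_k F(z_k)\le c$. Lower semicontinuity gives $F(u_\infty)\le F_s$.

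For the second claim, Proposition 1 gives $h_{k+1}\le N\sqrt{2.2(1+k\delta)}/\rho_k$. We also have $1+(k+l)\delta\le(1+k\delta)\alpha^l$ and $\sum_{l\ge0}\alpha^{-l/2}\le2\beta\le2.4/\delta$. Summing the increments of $u_k$ yields

$$\|u_k-u_\infty\|\le\frac{2.4\,N\sqrt{2.2(1+k\delta)}}{\delta\rho_k}.$$

Now apply (8) with $z=u_\infty$. ∎

### A.4. Proof of Theorem 2

Lemma 1 applies with $S=X^*$ and $c=F^*$. Let $Y_k=\rho_k\|u_k-z_k\|/R$. By (10) we have $Y_k\le1$, and by (9) and (10) we have $\rho_k\operatorname{dist}(z_k,X^*)/R\le(1-Y_k^2)/3$. Thus

$$\frac{\rho_k\operatorname{dist}(u_k,X^*)}{R}\le Y_k+\frac{1-Y_k^2}{3}\le1.$$

This uses only $\rho_k\le\rho_{k+1}\le\alpha\rho_k$.

Since $A^+\ge F^*$, inequality (14) gives $\|u_{k+1}-z_k\|\le\sqrt T\le2R/\rho_k$. Hence $\|u_{k+1}-u_k\|\le3R/\rho_k$. For geometric penalties these increments are summable, so $u_k$ converges to a point of $X^*$. ∎

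### A.5. Proof of Theorem 3

Let $\varepsilon=\delta/2$ and $e=(\sqrt{1-\varepsilon^2},\varepsilon)$. Define

$$g(u)=M[u^{(2)}]_+,\qquad f(te)=\phi(t)-\varepsilon Mt\quad(0\le t\le\ell),$$

with $f=+\infty$ elsewhere. Then $F(te)=\phi(t)$, and $g$ is the support function of $Q=\{0\}\times[0,M]$. Start from $u_0=(\ell\sqrt{1-\varepsilon^2},0)$ and $\mu_0=0$.

The iterates have the form $w_k=t_ke$, $\mu_k=(0,m_k)$ and $u_k=t_ke-(0,\nu_k)$, with $t_0=\ell$ and $\nu_0=\varepsilon\ell$. Indeed, $\mu_{k+1}$ is the projection of $\mu_k+\rho_kw_{k+1}$ onto $Q$, so

$$m_{k+1}=\min\{M,\ m_k+\rho_k\varepsilon t_{k+1}\},\qquad \nu_{k+1}=\frac{m_{k+1}-m_k}{\rho_k}\in[0,\varepsilon\ell].$$

The number $t_{k+1}$ minimizes

$$\phi(t)-\varepsilon(M-m_k)t+\tfrac{\rho_k}{2}(t-t_k+\varepsilon\nu_k)^2$$

over $[0,\ell]$. If $t_{k+1}<\ell$, the right derivative at $t_{k+1}$ is nonnegative. The slope of $\phi$ is at most $\varepsilon M/2$, so in all cases

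$$t_k-t_{k+1}\le\frac{\varepsilon}{\rho_k}\Big[\rho_k\nu_k+m_k-\frac M2\Big]_+. \tag{16}$$

We have $\rho_k\nu_k+m_k\le\varepsilon\ell\sum_{i\le k}\rho_i\le\beta\varepsilon\ell\rho_k$. Let $j$ be the first index with $\beta\varepsilon\ell\rho_j>M/2$. The right side of (16) vanishes for $k<j$. Also $\sum_{k>j}\nu_k\le M/\rho_j<2\beta\varepsilon\ell$. Therefore

$$\ell-t_\infty\le\sum_{k\ge j}\Big(\varepsilon\nu_k+\frac{\varepsilon M}{2\rho_k}\Big)\le\varepsilon^2\ell\,(1+2\beta+\beta^2)=\Big(\frac{1+2\delta}{2}\Big)^2\ell\le\frac\ell2.\qquad∎$$

### A.6. Proof of Theorem 4

Let $B=\|\hat w\|$. Comparing $w_1$ with $\hat w$ in the first subproblem gives $\|w_1\|\le B$. By Proposition 1, $h_k\le B$ for all $k$. This settles the case $B=0$, so let $B>0$. Summing the multiplier updates and using (B),

$$\|\mu_{k+1}\|\le\min\{\beta B\rho_k,\ \lambda_1\sqrt p\}. \tag{17}$$

Take $z=\hat w$ and $m=0$ in (5). Its left side equals

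$$\langle\rho(u-u^+)-\mu^+,\,w^+-\hat w\rangle+\langle\mu^+,u^+\rangle-\langle\mu^+,\hat w\rangle.$$

The first term is nonnegative by (3), because $\hat w$ minimizes $f$. The second equals $\lambda_1\|u^+\|_1\ge0$. Hence $W_k=\|u_k-\hat w\|^2+\|\mu_k\|^2/\rho_k^2$ satisfies

$$W_{k+1}\le W_k+2B\|\mu_{k+1}\|/\rho_k.$$

Let $j$ be the first index with $\beta B\rho_j\ge\lambda_1$. For $k\le j$ we have $\|\mu_k\|<\lambda_1$ by (17). Since $\mu_k\in\partial g(u_k)$, this forces $u_k=0$. So the claim holds for $k\le j$, and $W_j\le2\beta^2B^2$.

For $k=j+i$, (17) gives $\|\mu_{k+1}\|/\rho_k\le\beta B\min\{1,\sqrt p\,\alpha^{-i}\}$. Since $\ln\alpha\ge1/\beta$,

$$\sum_{i\ge0}\min\{1,\sqrt p\,\alpha^{-i}\}\le1+\tfrac\beta2\ln p+\beta\le\beta\big(2+\tfrac12\ln p\big).$$

Thus $W_k\le\beta^2B^2(6+\ln p)$ for all $k\ge j$. ∎

### A.7. Proofs of the corollaries

*Corollary 1.* The statements below hold with probability tending to one, on events that do not involve $\rho_0$.

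The Gram matrix of the noise features, divided by $p$, tends to $I_n$. So some $w$ with $\|w\|^2\le2n/p$ satisfies $x_i^Tw=y_i$ for all $i$. It has zero hinge loss, and hence $\|\hat w\|^2\le2n/p$. For large $p$, Theorem 4 gives

$$\|u_\infty\|^2\le3\beta^2n\ln p/p. \tag{18}$$

Let $\xi=n^{-1/2}\sum_iy_ix_i$. Its first ten coordinates are bounded in probability, and the others are independent standard normal variables. Because the classes are balanced, the hinge loss of $u$ is at least $n-\sqrt n\langle\xi,u\rangle$ for every intercept. So a loss of at most $n/2$ implies

$$\langle\xi,u_\infty\rangle\ge\sqrt n/2. \tag{19}$$

We have $\|\xi\|_\infty^2\le3\ln p$. If $u_\infty$ has $J$ nonzero entries, then (18) and (19) give $n/4\le9J\beta^2n\ln^2p/p$. This is part 2.

For part 1, let $t=2\sqrt{\ln\ln p}$, and let $\xi'$ keep only the entries of $\xi$ that exceed $t$ in absolute value. Gaussian tail bounds and Markov's inequality give $\|\xi'\|^2=O_P(pt/\ln^2p)$. By (18), $\|\xi'\|\,\|u_\infty\|\to0$ in probability. Since

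$$\langle\xi,u_\infty\rangle\le t\|u_\infty\|_1+\|\xi'\|\,\|u_\infty\|,$$

inequality (19) implies $\|u_\infty\|_1\ge\sqrt n/(4t)$. Consequently

$$F(u_\infty)\ge\min\{n/2,\ \lambda_1\sqrt n/(4t)\}.$$

Now let $L=\sqrt{(\ln p)/n}$. Each noise feature $j$ independently satisfies $\min_iy_ix_{ij}\ge L$ with probability $p^{-1/2-o(1)}$, so at least one does. Giving that feature the weight $1/L$ shows that $F^*=O(1/\sqrt{\ln p})$. Part 1 follows. ∎

*Corollary 2.* We use the Kashin–Garnaev–Gluskin theorem [17]. It states that there is an absolute constant $c_0>0$ such that, with probability tending to one as $n\to\infty$, every $h\in\ker X$ satisfies

$$\|h\|_1\ge\kappa\|h\|,\qquad\text{where }\kappa=c_0\sqrt{n/\ln(ep/n)}.$$

If the support $I$ of $w^*$ has at most $\kappa^2/16$ elements, then for $h\in\ker X$,

$$\|w^*+h\|_1-\|w^*\|_1\ge\|h\|_1-2\|h_I\|_1\ge\tfrac\kappa2\|h\|.$$

So $X^*=\{w^*\}$ and $F$ is sharp with $\sigma=\kappa/2$. Theorem 2 with $N=2\sqrt p$ gives part 1.

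For part 2, let $\hat w$ be the projection of $w^*$ onto the row space of $X$. It minimizes $f$. The row space is a uniformly random $n$-dimensional subspace, so $\|\hat w\|^2\le(2n/p)\|w^*\|^2$ with probability tending to one. For $C$ large enough, Theorem 4 gives $\|u_\infty\|\le\|w^*\|/2$. ∎
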